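\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large\bf Measurable test functions in the central limit theorem for\\ sample covariance matrices with random population
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ be a real $M\times N$ matrix with iid entries and let $\Sigma$ be an independent diagonal matrix with iid entries. For analytic $f$, the statistic $\sum_i f(\lambda_i)$ of the eigenvalues of $\Sigma^{1/2}XX^T\Sigma^{1/2}$ is known to be asymptotically Gaussian on the scale $\sqrt N$. We ask whether $f$ needs any smoothness. We assume that the entries of $X$ have a smooth density and all moments, that $M/N=\gamma_0+o(N^{-1/2})$ with $\gamma_0\ne1$, and that the population is bounded above and below and satisfies a regularity condition giving one spectral interval with square root edges. We prove that the central limit theorem then holds for every Borel $f\in L^2$ which is integrable against the inverse square root of the distance to the edges. This includes the number of eigenvalues in an arbitrary Borel set. Neither integrability condition can be dropped. The main step shows that, after a smooth change of variable depending on $\Sigma$, the vector of all nonzero eigenvalues is contiguous to the spectrum of the GOE.
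\end{abstract}

\tableofcontents

\section{Background}

Let $X$ be an $M\times N$ matrix with iid centered entries of variance $1/N$, and let $\Sigma$ be a positive diagonal matrix. We study the linear statistics $\sum_if(\lambda_i)$ of the eigenvalues of
\begin{equation}\label{model}
\Sigma^{1/2}XX^T\Sigma^{1/2}
\end{equation}
when $M/N\to\gamma_0\in(0,\infty)$. Their leading order was found by Marchenko and Pastur \cite{MP}.

For deterministic $\Sigma$ the fluctuation has order one. Bai and Silverstein \cite{BS} proved a central limit theorem (CLT) for analytic $f$, and Najim and Yao \cite{NY} allowed finitely many derivatives. The minimal regularity of $f$ has been studied most closely for Wigner matrices \cite{Sh1,SW}, where Landon and Sosoe \cite{LS} reached $H^{1/2+\epsilon}$ in the bulk. Half a derivative is unavoidable in these results, because the limiting variance is essentially an $H^{1/2}$ norm.

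Lee and Li \cite{LL} let the entries of $\Sigma$ be iid and proved a CLT on the larger scale $\sqrt N$, for analytic $f$. Ji and Lee \cite{JL} had obtained the analogue for deformed Wigner matrices and smooth $f$. Now $\sqrt N$ is the scale of the classical CLT, which holds for every square integrable function. This suggests a question. \emph{With a random population, does the test function need any smoothness at all?}

The usual tools stop well short of an answer. Rigidity locates a bulk eigenvalue to within about $1/N$. For a function with H\"older exponent $a$ this leaves an error of about $N^{1-a}$, which is negligible only for $a>1/2$. A measurable function can oscillate at and below the eigenvalue spacing throughout the spectrum, whereas local universality describes only a few eigenvalues at a time.

We show that integrability of $f$ is enough, provided the entries of $X$ are smooth and the population is regular in the sense defined below. To do so we compare the joint law of all the eigenvalues with that of the Gaussian orthogonal ensemble (GOE).

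\section{Model and main results}

\begin{definition}\label{defX}
The variables $\sqrt NX_{ij}$ are iid copies of a real variable $\xi$ with mean $0$ and variance $1$. We assume that $\xi$ is \emph{smooth}: it has a density $p\in C^\infty(\R)$, and
\begin{equation}\label{smooth}
\E|\xi|^r+\E\big|p^{(j)}(\xi)/p(\xi)\big|^r<\infty\qquad\text{for all } j,r\ge1 .
\end{equation}
We also assume $M/N=\gamma_0+o(N^{-1/2})$ with $\gamma_0\in(0,\infty)\setminus\{1\}$.
\end{definition}

Given finite moments, \eqref{smooth} holds if $p=e^{-V}$ and the derivatives of $V$ grow at most polynomially. It also holds if $\xi$ has a Gaussian component, however small.

\begin{definition}\label{defS}
The matrix $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_M)$ is independent of $X$, and the $\sigma_i$ are iid with a law $\nu$ whose support is $[l,1]$, $0<l<1$. We assume that the population is \emph{regular}:
\begin{equation}\label{regular}
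\gamma_0\int\frac{\sigma^2\,d\nu(\sigma)}{(x-\sigma)^2}\in(1,\infty]\qquad\text{for all }x\in[l,1].
\end{equation}
\end{definition}

Let $\omega$ be a finite measure with compact support in $(0,\infty)$. We use the following facts from \cite{MP,SC}. For $z$ in the upper half-plane $\C_+$, the equation
\begin{equation}\label{MPeq}
z=-\frac1m+\int\frac{\sigma\,d\omega(\sigma)}{1+\sigma m}
\end{equation}
has exactly one solution $m=m_\omega(z)\in\C_+$. It extends continuously to $\R\setminus\{0\}$, and it is the Stieltjes transform $\int(x-z)^{-1}d\mu_\omega(x)$ of a probability measure $\mu_\omega=(1-\omega(\R))^+\delta_0+\rho_\omega(x)dx$. Put
$$\omega_0=\gamma_0\nu,\qquad \omega_\Sigma=\frac1N\sum_{i=1}^M\delta_{\sigma_i},\qquad m_{fc}=m_{\omega_0},\qquad \rho_{fc}=\rho_{\omega_0}.$$
By Lemma \ref{analytic} below, the support of $\rho_{fc}$ is an interval $[L_-,L_+]\subset(0,\infty)$. Let $\kappa(x)=|(x-L_-)(x-L_+)|$. Let $n=M\wedge N$, and let $\lambda_1>\dots>\lambda_n$ be the nonzero eigenvalues of \eqref{model}. Define
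$$Z_N(f)=\frac1{\sqrt N}\Big(\sum_{i=1}^nf(\lambda_i)-N\int f\rho_{fc}\Big),\qquad
\mathcal Tf(\sigma)=-\frac1\pi\int_{L_-}^{L_+}f(x)\,\Im\frac{\sigma m_{fc}'(x)}{1+\sigma m_{fc}(x)}\,dx .$$

\begin{theorem}\label{main}
Let $X$ and $\Sigma$ be as in Definitions \ref{defX} and \ref{defS}. Let $f:\R\to\R$ be a Borel function such that $f^2$ and $|f|\kappa^{-1/2}$ are integrable on a neighborhood of $[L_-,L_+]$. Then $\mathcal Tf$ is bounded on $[l,1]$, and
$$Z_N(f)-\frac1{\sqrt N}\sum_{i=1}^M\Big(\mathcal Tf(\sigma_i)-\int\mathcal Tf\,d\nu\Big)\longrightarrow0\quad\text{in probability}.$$
In particular, $Z_N(f)$ converges in law to $\mathcal N\big(0,\gamma_0\Var_\nu(\mathcal Tf)\big)$.
\end{theorem}

The theorem covers all bounded Borel functions, and all of $L^p$ for $p>2$. Both conditions on $f$ are sharp in the following sense.

\begin{proposition}\label{sharp}
Let $X$ and $\Sigma$ be as in Theorem \ref{main}.
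\begin{enumerate}
\item If $f\ge0$ belongs to $L^2$, vanishes outside $[L_-,L_+]$, and $\int f\kappa^{-1/2}=\infty$, then $Z_N(f)$ is not tight.
\item For every $1\le p<2$ and every nondegenerate compact interval $B\subset(L_-,L_+)$, there is $f\in L^p(B)$ for which $Z_N(f)$ is not tight.
\end{enumerate}
\end{proposition}

\begin{example}
If $\nu$ has a density bounded below on $[l,1]$, the integral in \eqref{regular} is infinite, so the population is regular for every $\gamma_0$. A density comparable to $(1-\sigma)^b$ is regular exactly when $\gamma_0\int\sigma^2(1-\sigma)^{-2}d\nu>1$.
\end{example}

\begin{example}
Take $f=\one_B$, where $B$ is a Borel subset of a fixed compact part of $(L_-,L_+)$. The limiting variance is then $O(|B|^2)$, while independent points would give order $|B|$ for small $B$. For $B=(x,\infty)$ with $L_-<x<L_+$, the derivative of $\mathcal Tf$ is the Poisson kernel at $-1/m_{fc}(x)$. Thus the finite-dimensional limits of the counting function are those of $\sqrt{\gamma_0}$ times the harmonic extension of the $\nu$-Brownian bridge, evaluated along the curve $-1/m_{fc}$.
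\end{example}

\begin{remark}
Our model assumptions are stronger than those of \cite{LL}, which allow discrete entries and the convex edges of \cite{KLP}. We make no claim in those cases. Some continuity assumption is needed: if $\xi$ and $\nu$ are both purely atomic, all eigenvalues lie in a fixed countable set, and its indicator violates the theorem.

For analytic $f$, the function $\mathcal Tf$ is the contour integral appearing in \cite{LL}. The variance printed there is $\Var_\nu(\mathcal Tf)$. The additional factor $\gamma_0$ arises because there are $M$ summands, as the case $f(x)=x$ confirms.
\end{remark}

Our main tool concerns a fixed population. Let $\mathsf G_n$ be the GOE eigenvalue law, with density proportional to
$$\prod_{i<j}(x_i-x_j)\prod_ie^{-nx_i^2/4}\qquad\text{on }x_1>\dots>x_n .$$
Let $\rho_{sc}$ be the semicircle density on $[-2,2]$. Let $S_\omega$ be the increasing map that carries the normalized density $\rho_\omega$ to $\rho_{sc}$. For $\omega$ near $\omega_0$, Lemma \ref{analytic} extends it analytically to a fixed neighborhood $I$ of $[L_-,L_+]$; outside $I$ we extend it arbitrarily. We write $H(\cdot|\cdot)$ for relative entropy.

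\begin{proposition}\label{entropy}
Let $X$ be as in Definition \ref{defX} and let $\nu$ be as in Definition \ref{defS}. Let $\Sigma$ be deterministic, with entries in $[l,1]$ and $\omega_\Sigma\to\omega_0$ weakly. Let $P_N$ be the law of $(S_{\omega_\Sigma}(\lambda_i))_{i\le n}$. There are constants $c,C>0$ and probability measures $P_N^*$ such that, for large $N$,
$$d_{TV}(P_N,P_N^*)\le N^{-c},\qquad H(P_N^*|\mathsf G_n)\le C .$$
Consequently, every Borel set $A\subset\R^n$ satisfies
\begin{equation}\label{contig}
P_N(A)\le\frac{C+\log 2}{\log(1/\mathsf G_n(A))}+N^{-c}.
\end{equation}
\end{proposition}

\begin{corollary}\label{quenched}
In the setting of Proposition \ref{entropy}, let $f$ be Borel and square integrable near $[L_-,L_+]$. Then $N^{-1/2}\big(\sum_if(\lambda_i)-N\int f\rho_{\omega_\Sigma}\big)\to0$ in probability.
\end{corollary}

Comparison with a transported Gaussian ensemble was introduced for $\beta$-ensembles by Shcherbina \cite{Sh2} and by Bekerman, Figalli and Guionnet \cite{BFG}, and extended to perturbative multi-matrix models in \cite{FG}. These works start from a formula or an expansion for the joint density, which we do not have. Lee, Schnelli, Stetler and Yau \cite{LSSY} compared Dyson Brownian motion with a time-dependent $\beta$-ensemble by relative entropy. Their bounds lose a power of $N$. This is harmless for local statistics, but \eqref{contig} needs a bound independent of $N$.

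We borrow several other ideas: the coupling of two Dyson Brownian motions \cite{BEYY}, the transport of their difference along characteristics \cite{Bou}, coupling by change of measure \cite{ATW}, the reverse heat flow \cite{EPRSY}, and four moment matching \cite{TV}. The loss in $N$ is removed by iterating Lemma \ref{relax} over scales.

\section{Preliminaries}

Positive constants $c,C$ do not depend on $N$, which is taken large. The Euclidean norm is $|\cdot|$. Until Section \ref{secmain}, $\Sigma$ is deterministic as in Proposition \ref{entropy}. Lemmas \ref{analytic}, \ref{apriori} and \ref{heat} are proved in Appendix \ref{app}.

Set
$$z_\omega(u)=u+\int\frac{\sigma u}{u-\sigma}\,d\omega(\sigma),\qquad
\Omega=\Big\{u\in\C:\int\frac{\sigma^2\,d\omega_0(\sigma)}{|u-\sigma|^2}>1\Big\}.$$
Then \eqref{MPeq} reads $z=z_\omega(-1/m)$. The set $\Omega$ is open by Fatou's lemma and contains $[l,1]$ by \eqref{regular}. Fix $\epsilon_1\in(0,l)$ such that the complex $\epsilon_1$-neighborhood $\mathcal O$ of $[l,1]$ has closure in $\Omega$. Let $\|\cdot\|$ be the norm dual to the supremum norm on the bounded analytic functions on $\mathcal O$ that are real on the real axis. Analytic dependence on $\omega$ refers to this dual space.

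We consider measures on $[l-\epsilon_1/2,1]$. By Cauchy's estimates, weak convergence of such measures implies norm convergence, and small translations depend smoothly on the amount of translation. For the random population, the Dvoretzky--Kiefer--Wolfowitz inequality shows that $\sqrt N\|\omega_\Sigma-\omega_0\|$ is tight.

\begin{lemma}\label{analytic}
There is a compact interval $I\subset(0,\infty)$, with $[L_-,L_+]$ in its interior, such that the following hold when $\|\omega-\omega_0\|$ is small.
\begin{enumerate}
\item We have $\rho_\omega(x)=a_\omega(x)\sqrt{[(x-L^\omega_-)(L^\omega_+-x)]^+}$. The functions $L^\omega_\pm$, $a_\omega(x)$ and $S_\omega(x)$ are analytic in $(\omega,x)$ for $x\in I$, with bounded derivatives of each order. Moreover $a_\omega,S_\omega'\ge c$.
\item On $[L^\omega_-,L^\omega_+]$ we have $|1+\sigma m_\omega|\ge c$ for $\sigma\in[l-\epsilon_1/2,1]$. The map $-1/m_{fc}$ sends $[L_-,L_+]$ onto the upper half of $\partial\Omega$, and $|m_{fc}'|\le C\kappa^{-1/2}$ there.
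\item Let $u_\pm=-1/m_{fc}(L_\pm)$. The derivative of $L_\pm^\omega$ at $\omega_0$ is integration against $\sigma u_\pm/(u_\pm-\sigma)$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{flow}
Let $0\le\delta\le\delta_0$, where $\delta_0$ is a small constant and $\delta$ may depend on $N$. Let $Y_0$ be an $M\times N$ matrix with independent centered entries that have densities. Assume that the variance in row $i$ is $(\sigma_i-\delta)/N$, and that each moment of the entries of $\sqrt NY_0$ is uniformly bounded. The \emph{flow} is
$$Y_t=Y_0+N^{-1/2}\mathbf B_t,\qquad 0\le t\le\delta,$$
where $\mathbf B$ is an independent matrix of standard Brownian motions.
\end{definition}

Put $n'=|M-N|$. By \cite{Bru}, the singular values $s(t)$ of $Y_t$ stay in the chamber $s_1>\dots>s_n>0$ and form the unique strong solution of
\begin{equation}\label{DBM}
ds=\frac{dB}{\sqrt N}+\frac{\nabla U(s)}{2N}\,dt,\qquad U(s)=n'\sum_i\log s_i+\sum_{i<j}\big[\log(s_i-s_j)+\log(s_i+s_j)\big],
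\end{equation}
where $B$ is a Brownian motion in $\R^n$.

The population of $Y_t$ is described by $\omega(t)=N^{-1}\sum_i\delta_{\sigma_i-\delta+t}$. Let $J=\{\sqrt x:x\in I\}$, and put $R_t(x)=S_{\omega(t)}(x^2)$ on $J$. Extend $R_t$ to a diffeomorphism of $\R$, smooth in $(t,x)$, with $c\le R_t'\le C$ and $R_t'=1$ outside a compact set. Let $\varrho_t$ be the image of $\rho_{sc}$ under $R_t^{-1}$. Define $q(t)\in J^n$ by $n\varrho_t([q_i(t),\infty))=i-\frac12$.

For a vector $w$ write $[w]=\sum_i\delta_{w_i}$. For a signed measure $\pi$ let
$$\|\pi\|_{-j}=\sup\Big\{\Big|\int_JF\,d\pi\Big|:\|F\|_{C^j(J)}\le1\Big\}.$$
If $\pi$ is supported in $J$, the Helffer--Sj\"ostrand formula gives
\begin{equation}\label{HS}
\|\pi\|_{-j}\le C\int_{-C}^{C}\int_0^1\eta^{j-1}\Big|\int\frac{d\pi(x)}{x^2-E-\ii\eta}\Big|\,d\eta\,dE .
\end{equation}

\begin{lemma}\label{apriori}
There is an absolute integer $k\ge1$ such that, with $\Lambda_t(w)=\|[w]-n\varrho_t\|_{-k}$, for all $\alpha,D>0$ and large $N$,
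$$\P\Big(\sup_{t\le\delta}|s(t)-q(t)|\ge N^{\alpha-1/2}\Big)\le N^{-D},\qquad \sup_{t\le\delta}\E\Lambda_t(s(t))^2\le C .$$
At each fixed $t$, the same bounds hold for the vector $(R_t^{-1}(x_i))_i$ with $x\sim\mathsf G_n$, uniformly in $t$.
\end{lemma}

Directly from the definitions,
\begin{equation}\label{Lip}
\Lambda_t(q(t))\le C,\qquad \Lambda_t(w)\le\Lambda_t(w')+\sqrt n\,|w-w'|\quad\text{for }w,w'\in J^n .
\end{equation}

The next lemma says that two processes driven by the same noise quickly become as close as their smooth linear statistics allow.

\begin{lemma}\label{relax}
Fix $j\ge1$. Suppose that, before a stopping time $\tau$, a process $w$ lies in the chamber and solves
$$dw=\frac{dB}{\sqrt N}+\frac{\nabla U(w)+e}{2N}\,dt$$
with the same $B$ as in \eqref{DBM}, and that $|s-q|,|w-q|\le N^{-1/5}$. Put
$$\mathcal E(t)=\E\big[N|s(t)-w(t)|^2\one_{t<\tau}\big],\qquad
\Gamma=\sup_{t\le\delta}\E\Big[\Big(\|[s(t)]-[w(t)]\|_{-j}^2+\frac{|e|^2}N\Big)\one_{t<\tau}\Big].$$
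There is a constant $h_0>0$ such that, for $N^{-1/5}\le h\le h_0$ and $t\le t'\le\delta$,
\begin{equation}\label{decay}
\mathcal E(t')\le e^{-c(t'-t)/\sqrt h}\,\mathcal E(t)+Ch^{-2j-1}\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=s-w$ and
$$\mathcal D=\sum_{a<b}\frac{(v_a-v_b)^2}{(s_a-s_b)(w_a-w_b)} .$$
Every term of $U$ is concave. Keeping only the terms $\log(s_a-s_b)$, we obtain before $\tau$
\begin{equation}\label{energy}
\frac{d}{dt}N|v|^2=\langle v,\nabla U(s)-\nabla U(w)-e\rangle\le-\mathcal D+N|v|^2+|e|^2/N .
\end{equation}
It suffices to prove
\begin{equation}\label{Nash}
N|v|^2\le C\sqrt h\,\mathcal D+Ch^{-2j-1}\|[s]-[w]\|_{-j}^2 .
\end{equation}
Indeed, inserting \eqref{Nash} in \eqref{energy}, integrating, and using $\one_{t'<\tau}\le\one_{r<\tau}$ for $r\le t'$ gives \eqref{decay} when $h_0$ is small.

Let $x$ run over a grid of mesh $h$ in the support of $\varrho_t$. Choose a bump $0\le\chi\le1$ equal to $1$ on $[x-2h,x+2h]$ and supported in $[x-3h,x+3h]$. Let $F$ be its primitive, so that $\|F\|_{C^j}\le Ch^{1-j}$. Put $\theta_a=\int_0^1\chi(w_a+rv_a)\,dr$. Then
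$$\sum_a\theta_av_a=\sum_a\big(F(s_a)-F(w_a)\big).$$
Also $\theta_a=1$ if $|q_a-x|\le h$, and $\theta_a=0$ if $|q_a-x|>4h$. The square root form of the density gives $\sum_a\theta_a\ge cNh^{3/2}$. Now use the identity
$$\Big(\sum_a\theta_a\Big)\Big(\sum_a\theta_av_a^2\Big)=\Big(\sum_a\theta_av_a\Big)^2+\sum_{a<b}\theta_a\theta_b(v_a-v_b)^2 .$$
If $\theta_a\theta_b\ne0$, then $(s_a-s_b)(w_a-w_b)\le100h^2$. Each pair occurs for a bounded number of grid points, and each index has $\theta_a=1$ for at least one. Summing over the $O(1/h)$ grid points proves \eqref{Nash}.
\end{proof}

\begin{lemma}\label{heat}
Let $\xi$ be smooth, let $D>0$, and let $\mathcal N$ be an independent standard Gaussian. For small $t>0$ there is a variable $\xi_t$ with a density, mean $0$, variance $1-t$ and moments bounded uniformly in $t$, such that $d_{TV}(\xi_t+\sqrt t\,\mathcal N,\xi)\le Ct^D$.
\end{lemma}

\section{An $L^2$ bound for the GOE}

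\begin{lemma}\label{GOE}
If $x\sim\mathsf G_n$, $n\ge3$, and $F\in L^2(\R)$, then
$$\E\Big|\sum_iF(x_i)-n\int F\rho_{sc}\Big|^2\le Cn\|F\|_2^2 .$$
\end{lemma}

\begin{proof}
By Fatou's lemma we may assume that $F$ is bounded. Rescale by $y=\sqrt{n/2}\,x$. The weight becomes $e^{-y^2/2}$, the measure $n\rho_{sc}$ gets density $\varsigma(y)=\pi^{-1}\sqrt{(2n-y^2)^+}$, and the required bound becomes $C\sqrt n\|F\|_2^2$. Let $\varphi_j$ be the orthonormal Hermite functions and $K_n=\sum_{j<n}\varphi_j^2$. We use the identities
\begin{equation}\label{herm}
\varphi_j'=\sqrt{j/2}\,\varphi_{j-1}-\sqrt{(j+1)/2}\,\varphi_{j+1},\qquad K_n'=-\sqrt{2n}\,\varphi_n\varphi_{n-1} .
\end{equation}
The second gives $\|K_n\|_\infty\le\|K_n'\|_1\le\sqrt{2n}$.

We also need
\begin{equation}\label{prim}
\sup_{a<b}\Big|\int_a^b\varphi_j\Big|\le Cj^{-1/4}.
\end{equation}
To see this, put $V=2j+1-y^2$ and $W=j^{1/3}+|V|$. Then $\varphi_j''=-V\varphi_j$, and $|\varphi_j|\le CW^{-1/4}$ by \cite{AW}. Since $W$ changes by a bounded factor over distances $cW^{-1/2}$, interpolation gives $|\varphi_j'|\le CW^{1/4}$. On an interval where $V$ is monotone and $|V|\ge j^{1/3}$, integrating $\varphi_j=-\varphi_j''/V$ by parts gives the bound $C\sup|V|^{-3/4}\le Cj^{-1/4}$. The remaining set has length $O(j^{-1/6})$, and $|\varphi_j|\le Cj^{-1/12}$ on it. This proves \eqref{prim}.

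{\bf The mean.} The one-point function of the GOE is \cite[Chapter 7]{Mehta}
$$K_n(y)+\varphi_{n-1}(y)\Big(\sqrt{\frac n8}\int\mathrm{sgn}(y-r)\varphi_n(r)\,dr+\frac{\one_{n\text{ odd}}}{\int\varphi_{n-1}}\Big).$$
For odd $n$ we have $\int\varphi_{n-1}=\sqrt{2\pi}|\varphi_{n-1}(0)|\ge cn^{-1/4}$. By this and \eqref{prim}, the second term has $L^2$ norm $O(n^{1/4})$. G\"otze and Tikhomirov \cite{GT} proved that $\sup_y|\int_{-\infty}^y(K_n-\varsigma)|\le C$. Integration by parts therefore gives
$$\|K_n-\varsigma\|_2^2\le C\big(\|K_n'\|_1+\|\varsigma'\|_1\big)\le C\sqrt n .$$
So the squared bias is at most $C\sqrt n\|F\|_2^2$.

{\bf The variance.} Add an independent GOE spectrum with $n+1$ points and the same weight. This can only increase the variance. By Forrester and Rains \cite{FR}, the ordered union $y_1>\dots>y_{2n+1}$ has density proportional to
$$\Delta(y_1,y_3,\dots,y_{2n+1})\,\Delta(y_2,y_4,\dots,y_{2n})\prod_ie^{-y_i^2/2},$$
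where $\Delta$ is the Vandermonde determinant, and its even-indexed points form a GUE. It suffices to bound the variances for the even and odd points separately.

Consider an ensemble with density proportional to $\det(\varphi_j(y_i))\det(\psi_j(y_i))$, where $\int\varphi_i\psi_j=\delta_{ij}$. Put $A_{ij}=\int F\varphi_i\psi_j$. Andr\'eief's identity and Bessel's inequality give
\begin{equation}\label{biorth}
\Var\sum_iF(y_i)=\sum_j\int F^2\varphi_j\psi_j-\sum_{i,j}A_{ij}A_{ji}\le\int F^2\sum_j(\varphi_j^2+2\psi_j^2).
\end{equation}
For the even points $\psi_j=\varphi_j$, and the bound follows.

For the odd points, integrate out the even ones. The result has the above form with $0\le j\le n$, where the $\psi_j$ span the space of functions whose derivative lies in $\mathrm{span}(\varphi_0,\dots,\varphi_{n-1})$. Take $\psi_j=\varphi_j$ for $j\le n-2$. For $j\in\{n-1,n\}$, define $\psi_j$ by
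$$\psi_j'=\sqrt{j/2}\,\varphi_{j-1},\qquad\int\psi_j\varphi_0=0 .$$
Testing against the first identity in \eqref{herm} shows inductively that $\int\psi_j\varphi_i=\delta_{ij}$ for $i\le j+1$. So these functions form a biorthogonal basis. Each of $\psi_{n-1},\psi_n$ vanishes somewhere, so both are bounded by $Cn^{1/4}$ by \eqref{prim}. Thus \eqref{biorth} is again at most $C\sqrt n\|F\|_2^2$.
\end{proof}

\section{An entropy bound for entries with a Gaussian component}\label{secGD}

Here we prove Proposition \ref{entropy} when $\xi=\xi'+\sqrt{\epsilon_0}\,\mathcal N$, where $\epsilon_0>0$ is fixed and $\mathcal N$ is an independent standard Gaussian. Fix a constant $0<\delta<\min(l\epsilon_0,\delta_0)$. Then $\Sigma^{1/2}X$ has the law of $Y_\delta$ for a flow as in Definition \ref{flow}.

Let $Q_t$ be the density of $(R_t^{-1}(x_i))_i$ with $x\sim\mathsf G_n$, and let $b_t=-\partial_tR_t/R_t'$. On $w_1>\dots>w_n$ consider
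\begin{equation}\label{ref}
dw_i=\frac{dB_i}{\sqrt N}+\Big(\frac{\partial_i\log Q_t(w)}{2N}+b_t(w_i)\Big)dt,\qquad w(0)\sim Q_0,
\end{equation}
with $w(0)$ independent of the flow. This is Dyson Brownian motion with $\beta=1$ and an additional smooth drift of linear growth. By Girsanov's theorem it neither collides nor explodes, so it has a unique strong solution.

We claim that $w(t)\sim Q_t$. By construction $\partial_tQ_t+\sum_i\partial_i(b_t(w_i)Q_t)=0$, so $Q_t$ is a positive solution of the forward equation of \eqref{ref}. By the maximum principle, it dominates the density of the process killed on leaving any smooth relatively compact subdomain. Hence it dominates the density of $w(t)$. Both have mass one, which proves the claim.

For ordered $w\in J^n$, write the drift in \eqref{ref} as $(\nabla U(w)+e_t(w))/(2N)$.

\begin{lemma}\label{drift}
For ordered $w\in J^n$ we have $|e_t(w)|\le C\sqrt N\,(1+\Lambda_t(w))$.
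\end{lemma}

\begin{proof}
The function
$$\mathsf k_t(x,y)=\frac{R_t'(x)}{R_t(x)-R_t(y)}-\frac1{x-y}-\frac1{x+y}$$
is analytic on $J^2$, with uniformly bounded derivatives. Differentiating $\log Q_t$ shows that the $i$-th coordinate of $e_t(w)$ is
$$\sum_{j=1}^n\mathsf k_t(w_i,w_j)+2Nb_t(w_i)-\frac n2R_tR_t'(w_i)-\frac{n'}{w_i}+O(1).$$
So it is enough to prove
\begin{equation}\label{balance}
n\int\mathsf k_t(x,y)\,d\varrho_t(y)+2Nb_t(x)-\frac n2R_tR_t'(x)-\frac{n'}x=0,\qquad x\in J .
\end{equation}

Write $m=m_{\omega(t)}(z)$. At fixed $m$, the $t$-derivative of the right side of \eqref{MPeq} is
$$\int\frac{d\omega(t)}{(1+\sigma m)^2}=\int\Big(1-\frac{\sigma m}{1+\sigma m}\Big)^2d\omega(t)=\frac MN-1-2zm-\frac{m^2}{m'} .$$
Hence $\partial_tm=\partial_z\big(zm^2+(1-M/N)m\big)$. Let $g_t$ be the Stieltjes transform of $\rho_{\omega(t)}$. Removing the atom at zero, we obtain
$$\partial_tg_t=\partial_z\Big(zg_t^2-\frac{n'}Ng_t\Big).$$
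The imaginary part of this identity is a continuity equation for $\rho_{\omega(t)}$, whose flux vanishes at the edges. So a quantile at $\lambda$ moves with velocity $n'/N-2\lambda\Re g_t(\lambda)$. The quantiles of $\varrho_t$ move with velocity $b_t$. Setting $\lambda=x^2$, we find inside the support
$$2Nb_t(x)=\frac{n'}x+n\,\mathrm{p.v.}\!\int\Big(\frac1{x-y}+\frac1{x+y}\Big)d\varrho_t(y).$$
Since $R_t$ carries $\varrho_t$ to the semicircle law, also
$$\mathrm{p.v.}\!\int\frac{d\varrho_t(y)}{R_t(x)-R_t(y)}=\frac{R_t(x)}2 .$$
These two identities prove \eqref{balance} inside the support. Analyticity extends it to $J$.
\end{proof}

{\bf Bringing the processes together.} Drive \eqref{DBM} and \eqref{ref} by the same $B$, and put $v=s-w$. Let $\tau=0$ if $|w(0)-q(0)|\ge N^{-1/4}$. Otherwise let $\tau$ be the first time at which $|s-q|\ge N^{-1/4}$, with $\tau=\infty$ if there is none. By Lemma \ref{apriori}, $\P(\tau\le\delta)\le N^{-1}$.

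Before $\tau$, and while $w\in J^n$, Lemma \ref{drift} and \eqref{Lip} give $|e_t(w)|^2/N\le C(N^{1/2}+N|v|^2)$. By \eqref{energy} and Gronwall's inequality, $|v|\le CN^{-1/4}$. So $w$ cannot leave $J^n$ before $\tau$, and Lemma \ref{relax} applies with $j=k$. Since $w(t)\sim Q_t$, Lemmas \ref{apriori} and \ref{drift} give $\Gamma\le C$.

Put $a=2k+1$. By \eqref{decay}, there are constants $C_1\ge1$ and $C_2$ such that
$$\mathcal E(t)\le C_1(h/4)^{-a}\quad\Longrightarrow\quad\mathcal E(t+C_2\sqrt h)\le C_1h^{-a}.$$
Since $\mathcal E(0)\le4N^{1/2}$, the hypothesis holds for $t=0$ and $h=N^{-1/5}$. Choose a constant $h_1\le h_0$ with $2C_2\sqrt{h_1}\le\delta/2$. Apply the implication successively with $h=4^iN^{-1/5}$, $i=0,1,\dots$, as long as $h\le h_1$. The times form a geometric series with sum $t_0\le\delta/2$, and the last $h$ exceeds $h_1/4$. Therefore
\begin{equation}\label{close}
\mathcal E(t_0)\le C .
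\end{equation}

{\bf Making them meet.} On $\{t_0<\tau\}$, let $D$ be the matrix obtained from the singular value decomposition of $Y_{t_0}$ by replacing $s(t_0)$ with $v(t_0)$. Its Hilbert--Schmidt norm is $|v(t_0)|$. Let $\tilde s(t)$ be the singular values of
$$Y_t-\frac{\delta-t}{\delta-t_0}D,\qquad t_0\le t\le\delta .$$
Then $\tilde s(t_0)=w(t_0)$ and $\tilde s(\delta)=s(\delta)$. Mirsky's inequality gives $|\tilde s(t)-s(t)|\le|v(t_0)|$, so $\tilde s\in J^n$ before $\tau$. The displayed matrix is a Brownian motion with constant drift $D/(\delta-t_0)$. Hence $\tilde s$ solves \eqref{DBM}, for another Brownian motion, with an additional drift $d_t$ satisfying $|d_t|\le2|v(t_0)|/\delta$.

Define $w^*$ as follows. If $\tau\le t_0$, let $w^*=w$. Otherwise let $w^*$ equal $w$ until $t_0$, equal $\tilde s$ from $t_0$ until $\tau\wedge\delta$, and follow \eqref{ref} afterwards. Then $w^*$ solves \eqref{ref} with the bounded adapted additional drift
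$$c_t=\Big(d_t-\frac{e_t(\tilde s(t))}{2N}\Big)\one_{t_0\le t<\tau}.$$
By Girsanov's theorem, Lemma \ref{drift}, \eqref{Lip} and \eqref{close},
$$H\big(\mathrm{law}(w^*(\delta))\,\big|\,Q_\delta\big)\le\frac N2\,\E\int_0^\delta|c_t|^2dt\le C\Big(1+\mathcal E(t_0)+\sup_t\E\Lambda_t(s(t))^2\Big)\le C .$$
On $\{\tau>\delta\}$ we have $w^*(\delta)=s(\delta)\in J^n$. So the law $P_N^*$ of $(R_\delta(w_i^*(\delta)))_i$ has the two required properties.

\section{An entropy bound for smooth entries: proof of Proposition \ref{entropy}}

Since $\xi$ has a density, its Hankel matrix $(\E\xi^{i+j})_{0\le i,j\le2}$ is positive definite. This is an open condition. So for a small fixed $\epsilon_0>0$ there is a finitely supported $\xi'$ such that $\xi^\#=\xi'+\sqrt{\epsilon_0}\,\mathcal N$ has the same first four moments as $\xi$. Section \ref{secGD} applies to $\xi^\#$, and \eqref{contig} follows from the two bounds in Proposition \ref{entropy} by the entropy inequality. It therefore remains to prove the following.

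\begin{lemma}\label{TV}
The laws of $(\lambda_1,\dots,\lambda_n)$ for the entry variables $\xi$ and $\xi^\#$ are at total variation distance at most $N^{-c}$.
\end{lemma}

\begin{proof}
Let $\delta=N^{-\epsilon}$, where $\epsilon>0$ will be chosen last. Apply Lemma \ref{heat} with $D=4/\epsilon$. Define two flows whose initial entries in row $i$ are distributed as
$$\sqrt{\sigma_i/N}\;\xi_{\delta/\sigma_i}\qquad\text{and}\qquad\sqrt{\sigma_i/N}\,\big(\xi'+\sqrt{\epsilon_0-\delta/\sigma_i}\;\mathcal N\big).$$
Then $Y_\delta$ is within $CN^{-2}$ of $\Sigma^{1/2}X$ in total variation, and $Y^\#_\delta$ has exactly the law of $\Sigma^{1/2}X^\#$. Corresponding entries of $\sqrt NY_0$ and $\sqrt NY_0^\#$ have equal means and variances. By Cauchy--Schwarz, their third and fourth moments differ by $O(N^{-2})$.

{\bf The initial coupling.} We claim that $s(0)$ and $s^\#(0)$ can be coupled so that
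\begin{equation}\label{initial}
\E\|[s(0)]-[s^\#(0)]\|_{-k-2}\le CN^{-c_1},
\end{equation}
where $c_1\in(0,1/4)$ does not depend on $\epsilon$.

Fix $L>|J|$ and $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on $J$. Let $F_j(x)=\chi(x)e^{2\pi\ii jx/L}$ and $W=(\sum_iF_j(s_i(0)))_{|j|\le K}$, and define $W^\#$ likewise. The coordinates of $W$ equal $\Tr F_j(\mathcal Y)$, where $\mathcal Y=\left(\begin{smallmatrix}0&Y_0\\Y_0^T&0\end{smallmatrix}\right)$. By Duhamel's formula, the $r$-th derivative of $\Tr e^{\ii x\mathcal Y}$ in one entry of $Y_0$ is bounded by $2|x|^r$ for $r\ge1$. So the derivatives of $W$ of orders one to five in one entry are $O(K^C)$, with an absolute exponent.

Let $\Phi$ be $1$-Lipschitz. Convolving it with a Gaussian of width $K^{-2}$ changes it by $O(1/K)$ and makes its derivatives of orders one to five $O(K^C)$. Replace the $MN$ entries one at a time and expand to fifth order. This gives
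$$|\E\Phi(W)-\E\Phi(W^\#)|\le C/K+CK^CN^{-1/2}.$$
Take $K=N^{c_1}$ with $c_1$ small. By Kantorovich duality there is a coupling with $\E|W-W^\#|\le C/K$. When all singular values lie in $J$, extend a test function $L$-periodically and expand it in a Fourier series. This yields
$$\|[s(0)]-[s^\#(0)]\|_{-k-2}\le C|W-W^\#|+CK^{-1}\|[s(0)]-[s^\#(0)]\|_{-k}.$$
Lemma \ref{apriori} bounds the last term and the exceptional event, and \eqref{initial} follows.

{\bf Propagation.} From this initial coupling, run $s$ and $s^\#$ according to \eqref{DBM} with the same $B$. Put $\alpha=c_1/2$. Let $\tau$ be the first time at which $|s-q|$ or $|s^\#-q|$ is at least $N^{\alpha-1/2}$. Then $\P(\tau\le\delta)\le N^{-1}$.

Let $G_t(z)=\sum_i(s_i(t)^2-z)^{-1}$. It\^o's formula gives
$$dG=\frac1N\Big(\partial_z(zG^2-n'G)+\partial_z^2(zG)\Big)dt-\frac2{\sqrt N}\sum_i\frac{s_i\,dB_i}{(s_i^2-z)^2}.$$
Put $\Delta=G-G^\#$ and $V_t(z)=2zg_t(z)-n'/N$, with $g_t$ as in the proof of Lemma \ref{drift}. Then
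$$d\Delta=\partial_z(V_t\Delta)\,dt+\mathcal R\,dt+d\mathcal M,\qquad
\mathcal R=\frac1N\partial_z\big(z(G+G^\#-2Ng_t)\Delta\big)+\frac1N\partial_z^2(z\Delta),$$
where $\mathcal M$ is a martingale. Let $z$ be bounded and $\eta=\Im z>0$. Before $\tau$ we have $|G-Ng_t|+|G^\#-Ng_t|\le CN^\alpha\eta^{-2}$. Hence $|\mathcal R|\le CN^{2\alpha-1}\eta^{-5}$. Since the noise is shared, the quadratic variation of $\mathcal M$ grows at rate at most $CN^{-1}|s-s^\#|^2\eta^{-6}\le CN^{2\alpha-2}\eta^{-6}$.

The function $V_t$ is bounded on $\C_+$ by Lemma \ref{analytic}, and $\Im V_t\ge0$. Fix $t$ and $z$. Solve $\dot z_r=-V_r(z_r)$ backwards from $z_t=z$. Then $\Im z_r\ge\eta$ and $|z_r-z|\le C$. By Cauchy's estimate, $z_r'=\partial z_r/\partial z$ satisfies $|z_r'|\le C/\eta$. Along this path,
$$d\big(z_r'\Delta_r(z_r)\big)=z_r'(\mathcal R\,dr+d\mathcal M).$$
Integrating up to $t\wedge\tau$ and using \eqref{initial}, we obtain
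$$\E\big[|\Delta_t(z)|\one_{t<\tau}\big]\le CN^{-c_1}\eta^{-k-6}.$$
By \eqref{HS} with $j=k+7$, the variable $\|[s(t)]-[s^\#(t)]\|_{-j}\one_{t<\tau}$ has mean at most $CN^{-c_1}$. It is also bounded by $CN^\alpha$. So its second moment is at most $CN^{-c_1/2}$.

{\bf Conclusion.} Apply Lemma \ref{relax} with $w=s^\#$, $e=0$ and $h=\delta^3$. If $\epsilon$ is small in terms of $c_1$ and $j$, then
$$\mathcal E(\delta/2)\le CN\exp(-cN^{\epsilon/2})+CN^{3\epsilon(2j+1)-c_1/2}\le N^{-c_1/4}.$$
Given the past, $s(\delta)$ is distributed as the singular values of a Gaussian matrix with mean $\mathrm{diag}(s(\delta/2))$ and independent entries of variance $\delta/(2N)$. The same is true of $s^\#$. These two Gaussian laws are at total variation distance at most $\sqrt{2N/\delta}\,|s(\delta/2)-s^\#(\delta/2)|$. Therefore
$$d_{TV}\big(s(\delta),s^\#(\delta)\big)\le\sqrt{2\mathcal E(\delta/2)/\delta}+\P(\tau\le\delta)\le N^{-c}.\qedhere$$
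\end{proof}

\begin{proof}[Proof of Corollary \ref{quenched}]
By Lemma \ref{apriori} with $\delta=0$, all $\lambda_i$ lie in any given neighborhood of $[L_-,L_+]$ with probability tending to one. So we may assume $f\in L^2(I)$. On $I$ write $f=f_1+f_2$, where $f_1$ is a polynomial and $\|f_2\|_{L^2(I)}\le\epsilon$. By Lemma \ref{apriori}, the centered statistic of $f_1$ is tight even without the factor $N^{-1/2}$.

Let $F=f_2\circ S_{\omega_\Sigma}^{-1}$ on $S_{\omega_\Sigma}(I)$, and $F=0$ elsewhere. Then $\|F\|_2\le C\epsilon$ and $n\int F\rho_{sc}=N\int f_2\rho_{\omega_\Sigma}$. For $a>0$, Lemma \ref{GOE} shows that the event
$$\Big|\sum_iF(x_i)-n\int F\rho_{sc}\Big|>a\sqrt N$$
has $\mathsf G_n$-probability at most $C\epsilon^2/a^2$. For small $\epsilon$, \eqref{contig} bounds its $P_N$-probability by $C/\log(a^2/(C\epsilon^2))+N^{-c}$. Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

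\section{Proof of the main theorem}\label{secmain}

Now $\Sigma$ is random. Realize its entries as the first $M$ terms of one iid sequence, so that $\omega_\Sigma\to\omega_0$ almost surely. Applying Corollary \ref{quenched} conditionally on this sequence gives
\begin{equation}\label{reduce}
Z_N(f)-\sqrt N\int f\,(\rho_{\omega_\Sigma}-\rho_{fc})\longrightarrow0\quad\text{in probability}.
\end{equation}
This step uses only the square integrability of $f$. It remains to linearize the integral.

First let $f$ be a polynomial with $f(0)=0$, and let $F$ be a primitive. Substitute $z=z_\omega(u)$ in Cauchy's formula and integrate by parts. On a large circle we get
$$\int f\rho_\omega=-\frac1{2\pi\ii}\oint f(z)m_\omega(z)\,dz=\frac1{2\pi\ii}\oint F(z_\omega(u))\,\frac{du}{u^2}.$$
The function $z_\omega$ is affine in $\omega$. So the derivative at $\omega_0$ is integration against
$$\sigma\mapsto\frac1{2\pi\ii}\oint f(z_{\omega_0}(u))\,\frac{\sigma\,du}{u(u-\sigma)} .$$
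Move the contour to $\partial\Omega$. If $0\notin\Omega$, there is no residue at $0$, because $f(z_{\omega_0}(0))=f(0)=0$. On the upper half of $\partial\Omega$ we have $u=-1/m_{fc}(x)$, with $x$ running from $L_+$ to $L_-$, and
$$\frac{\sigma\,du}{u(u-\sigma)}=d\log\big(1+\sigma m_{fc}(x)\big).$$
Adding the lower half shows that the contour integral equals $\mathcal Tf(\sigma)$. Hence
$$\int f\,(\rho_{\omega_\Sigma}-\rho_{fc})=\int\mathcal Tf\,d(\omega_\Sigma-\omega_0)+O(\|\omega_\Sigma-\omega_0\|^2).$$
Since $M/N=\gamma_0+o(N^{-1/2})$, it follows that
\begin{equation}\label{linear}
\sqrt N\int f\,(\rho_{\omega_\Sigma}-\rho_{fc})-\frac1{\sqrt N}\sum_{i=1}^M\Big(\mathcal Tf(\sigma_i)-\int\mathcal Tf\,d\nu\Big)\longrightarrow0\quad\text{in probability}.
\end{equation}

For general $f$, we may set $f=0$ away from $[L_-,L_+]$, so that $\|f\|_\kappa=\int_I|f|\kappa^{-1/2}$ is finite. For real $a$ and $b\ne0$ we have $|\sqrt{a^+}-\sqrt{b^+}|\le|a-b|/\sqrt{|b|}$. Lemma \ref{analytic} therefore gives
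$$|\rho_\omega-\rho_{fc}|\le C\|\omega-\omega_0\|\,\kappa^{-1/2}\ \text{ on }I,\qquad\sup_{[l,1]}|\mathcal Tf|\le C\|f\|_\kappa .$$
With probability tending to one, the first term of \eqref{linear} is thus at most $C\sqrt N\|\omega_\Sigma-\omega_0\|\,\|f\|_\kappa$ in absolute value, and $\sqrt N\|\omega_\Sigma-\omega_0\|$ is tight. The second term has second moment at most $C\|f\|_\kappa^2$. Since $0\notin I$, polynomials vanishing at $0$ are dense for $\|\cdot\|_\kappa$. So \eqref{linear} holds for $f$.

Together, \eqref{reduce}, \eqref{linear} and the classical CLT prove Theorem \ref{main}.\qed

\section{Proof of Proposition \ref{sharp}}

For the first statement, note that the functions $1$, $\sigma u_+/(u_+-\sigma)$ and $\sigma u_-/(u_--\sigma)$ are linearly independent on $[l,1]$. By Lemma \ref{analytic}, the pair $\sqrt N(L^{\omega_\Sigma}_\pm-L_\pm)$ has a nondegenerate Gaussian limit. So for a large constant $K$, the event
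$$L_+^{\omega_\Sigma}\ge L_++N^{-1/2},\qquad L_-^{\omega_\Sigma}\le L_--N^{-1/2},\qquad\|\omega_\Sigma-\omega_0\|\le KN^{-1/2}$$
has probability bounded below. On this event, Lemma \ref{analytic} gives
$$\sqrt N(\rho_{\omega_\Sigma}-\rho_{fc})\ge c\,(\kappa+N^{-1/2})^{-1/2}-CK\qquad\text{on }[L_-,L_+].$$
The integral of $f$ against the right side tends to infinity by monotone convergence. By \eqref{reduce}, $Z_N(f)$ is not tight.

For the second statement, let $L^0$ be the space of random variables with convergence in probability. Each $\lambda_i$ has a density, so $Z_N:L^p(B)\to L^0$ is a continuous linear map. Suppose that $Z_N(f)$ is tight, that is, bounded in $L^0$, for every $f\in L^p(B)$. The Banach--Steinhaus theorem then makes these maps equicontinuous. So $Z_N(f_N)\to0$ in probability whenever $\|f_N\|_p\to0$.

Choose an interval $B_N\subset B$ with $N\int_{B_N}\rho_{fc}=1/2$, and put $f_N=\sqrt N\,\one_{B_N}$. Then $\|f_N\|_p\le CN^{1/2-1/p}\to0$. But $Z_N(f_N)$ is an integer minus $1/2$, which is a contradiction.\qed

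\appendix

\section{Proof of some auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{analytic}]
We parametrize the spectrum as in \cite{Biane}. Let
$$\Theta(x,y)=\int\frac{\sigma^2\,d\omega}{(x-\sigma)^2+y},\qquad A_j=\int\frac{\sigma^2(x-\sigma)^j\,d\omega}{((x-\sigma)^2+y)^2}.$$
Then $\Im z_\omega(u)=\Im u\,\big(1-\Theta(\Re u,(\Im u)^2)\big)$.

Take first $\omega=\omega_0$. The function $\Theta(x,0)$ is strictly monotone on each side of $[l,1]$, so $\Omega\cap\R$ is an interval $(u_-,u_+)\supset[l,1]$. For $x\in[u_-,u_+]$ there is a unique $y(x)\ge0$ with $\Theta(x,y(x))=1$. Since $\partial_y\Theta=-A_0<0$, the function $y$ is analytic near $[u_-,u_+]$, with $y'=-2A_1/A_0$. Its zeros $u_\pm$ are simple, because $A_1\ne0$ there. The function
$$\zeta(x)=z_\omega\big(x+\ii\sqrt{y(x)}\big)=x+\int\sigma\,d\omega+\int\frac{\sigma^2(x-\sigma)\,d\omega}{(x-\sigma)^2+y(x)}$$
is real analytic. Using $A_2+yA_0=1$, we find $\zeta'=2yA_0+2A_1^2/A_0>0$.

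Put $L_\pm=\zeta(u_\pm)$. We have $0\notin\partial\Omega$, because $\Theta(0,0)=\gamma_0\ne1$. Hence $L_-=\int\sigma u_-^2(u_--\sigma)^{-2}d\omega>0$. On $\R\setminus[u_-,u_+]$ the function $z_\omega$ is increasing, with image $\R\setminus[L_-,L_+]$. Uniqueness in \eqref{MPeq} gives $m_\omega(z_\omega(u))=-1/u$ on $\C_+\setminus\overline\Omega$. Passing to the boundary, we see that $\rho_\omega$ vanishes outside $[L_-,L_+]$, and that
$$m_\omega(\zeta(x))=-\frac1{x+\ii\sqrt{y(x)}},\qquad\rho_\omega(\zeta(x))=\frac{\sqrt{y(x)}}{\pi(x^2+y(x))}.$$

For $(x,y)$ near this curve, all the integrands above are bounded analytic functions of $\sigma\in\mathcal O$. By the analytic implicit function theorem and compactness, $y$, $u_\pm$ and $\zeta$ depend analytically on $\omega$ near $\omega_0$. For such a measure $\omega$ we still have $y>0$ on $[l-\epsilon_1/2,1]$, so $\Theta(\cdot,0)>1$ there and the same formulas hold. They give the form of $\rho_\omega$ and the second statement. The third follows from $L_\pm=z_\omega(u_\pm)$ and $z_\omega'(u_\pm)=0$.

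Finally, $S_\omega=\mathsf F_{sc}^{-1}\circ\mathsf F_\omega$, where $\mathsf F_\omega$ and $\mathsf F_{sc}$ are the normalized distribution functions. Inside the support this map is analytic with positive derivative. At the lower edges, both $\mathsf F_\omega^{2/3}$ and $\mathsf F_{sc}^{2/3}$ extend analytically with simple zeros. At the upper edges the same is true of $(1-\mathsf F)^{2/3}$. So $S_\omega$ extends across both edges with positive derivative, jointly analytically in $(\omega,x)$. The bounds become uniform after shrinking $I$ and the neighborhood of $\omega_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
We use Theorem 3.12 of \cite{KY} in the following form. Suppose that the entries are independent with uniformly bounded moments, that the population is bounded above and below, and that $\rho_\omega$ is supported on one interval bounded away from $0$. Suppose also that $\rho_\omega$ is bounded below away from the edges, and that $|1+\sigma_im_\omega(L_\pm^\omega)|\ge c$. Then for all $\alpha,D>0$, with probability at least $1-N^{-D}$, each $\lambda_i$ is within
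$$N^{\alpha-2/3}\min(i,n+1-i)^{-1/3}$$
of its classical location. The same estimate holds for the GOE \cite{EYY}.

Lemma \ref{analytic} verifies these hypotheses for $Y_t$. Summing the squares gives the first bound at a fixed time. A time grid of mesh $N^{-10}$ and the inequality $|s(t)-s(t')|\le\|Y_t-Y_{t'}\|_{HS}$ make it uniform in $t$.

For the second bound, write $Y_t^TY_t=\sum_i\hat\sigma_ix_ix_i^T$, where $\hat\sigma_i=\sigma_i-\delta+t$. Let $\mathcal G$ be its resolvent at $z=E+\ii\eta$, with $|E|\le C$ and $0<\eta\le1$. Let $\mathcal G_i$ be the resolvent with the $i$-th summand removed. Put $m_N=N^{-1}\Tr\mathcal G$, $\bar m=\E m_N$ and $\beta_i=x_i^T\mathcal G_ix_i$. Then
$$\Tr\mathcal G-\Tr\mathcal G_i=-\frac{\hat\sigma_ix_i^T\mathcal G_i^2x_i}{1+\hat\sigma_i\beta_i},\qquad 1+zm_N=\frac1N\sum_i\frac{\hat\sigma_i\beta_i}{1+\hat\sigma_i\beta_i}.$$
Since $\Im(z\beta_i)\ge0$, the denominators have modulus at least $\eta/|z|$. This remains true if $\beta_i$ is replaced by $N^{-1}\Tr\mathcal G_i$ or by $\bar m$. Both quadratic forms have conditional variance at most $C\eta^{-4}/N$. The first identity and the Efron--Stein inequality therefore give $\Var(\Tr\mathcal G)\le C\eta^{-C}$. Here and below the exponents are absolute.

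By interlacing, $|\E\beta_i-\bar m|\le C/(N\eta)$, and so $\E|\beta_i-\bar m|^2\le C\eta^{-C}/N$. Expand the second identity to second order around $\bar m$, take expectations, and divide by $\bar m$, using $\Im\bar m\ge c\eta$. We find that $\bar m$ solves \eqref{MPeq} at a point $z'=z+O(\eta^{-C}/N)$. If $|z'-z|\le\eta/2$, then $\bar m=m_{\omega(t)}(z')$ by uniqueness. Hence
$$\E\big|N(m_N(z)-m_{\omega(t)}(z))\big|^2\le C\eta^{-C}.$$
If $|z'-z|>\eta/2$, then $N\le C\eta^{-C}$ and this bound is trivial. Now apply \eqref{HS} with $k$ large. The event $s(t)\notin J^n$ is negligible by the first bound.

For the GOE, the Poincar\'e inequality gives $\Var(\Tr\mathcal G)\le C\eta^{-4}$, and Gaussian integration by parts gives $1+z\bar m+\bar m^2=O(\eta^{-4}/n)$. The same argument applies. Composition with $R_t^{-1}$ changes $C^k$ norms by a bounded factor.
\end{proof}

\begin{proof}[Proof of Lemma \ref{heat}]
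We follow the reverse heat flow of \cite{EPRSY}. Take an integer $K\ge D+2$ and let
$$p_t=\sum_{j<K}\frac{(-t/2)^j}{j!}\,p^{(2j)} .$$
This function has integral $1$, first moment $0$ and second moment $1-t$. The $t$-derivative of $e^{t\partial^2/2}p_t$ telescopes to a single term, whose $L^1$ norm is $O(t^{K-1})$. So $\|e^{t\partial^2/2}p_t-p\|_1\le Ct^K$.

By \eqref{smooth}, $p_t=(1+t\psi_t)p$ almost everywhere, where each moment of $\psi_t(\xi)$ is bounded uniformly in $t$. For every $r$, the negative part therefore satisfies
$$\int(1+|x|)^rp_t^-\le\E\big[(1+|\xi|)^r|t\psi_t(\xi)|^K\big]\le Ct^K .$$
Take a variable with density proportional to $p_t^+$. Apply an affine map, with coefficients within $O(t^K)$ of those of the identity, to make its mean $0$ and its variance $1-t$. Call the result $\xi_t$. After adding $\sqrt t\,\mathcal N$, this affine correction costs $O(t^{K-1/2})$ in total variation. The lemma follows.
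\end{proof}

\end{document}
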